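\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}

\title{Top-$K$ Learning for Queueing Control without Resets:\\
Optimal Error Rates under Geometric and Polynomial Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the selection of a steady-state queueing control from one
trajectory that is never reset. Nozohour Yazdi and Zhao proved, under geometric
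drift, that their Top-$K$ coarse-to-fine search loses the optimal refinement
path with probability $O(1/m)$ after $m$ cycles per action. We keep their
sampling schedule and rank actions by a median of batch cost rates. The loss
probability becomes exponentially small. For margin $\Delta$ and error
probability $\delta$, the sufficient sample size falls from order
$\Delta^{-2}\delta^{-1}$ to the optimal order $\Delta^{-2}\log(1/\delta)$.

We then allow polynomial drift, under which recovery from congestion need only
have a moment of order $\alpha>1$. With $n$ cycles, one run errs with
probability $O(n^{1-\alpha})$, the familiar rate for time averages. This rate
is not optimal. A majority vote among short early runs and long late runs has
error $O(n^{-\alpha^2/(\alpha+1)})$, and a matching minimax lower bound holds
for all procedures that observe only costs and durations. If congestion is also
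observed, the minimax rate is $n^{-\alpha}$. Both rates are exact up to
constant factors.

We verify the hypotheses for $M/G/1$ capacity control and nonpreemptive $M/G/s$
staffing with heavy-tailed service. This covers the lognormal model that
Nozohour Yazdi and Zhao treated only numerically.
\end{abstract}

\section{Introduction}

A service system that compares prices or staffing levels during operation
cannot empty its queue between trials. One long job can therefore distort the
measured cost of the current control and of several later ones. In a search
that prunes candidates permanently, such an episode may remove the best region
of the decision space. We ask how small the probability of a wrong
recommendation can be made with a given operating budget.

Nozohour Yazdi and Zhao \cite{NYZ} formulate this problem for a Top-$K$
coarse-to-fine search. They estimate each cost rate by total cost over total
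time, and call a candidate a \emph{guardian} if an optimizer of the finest grid
is among its descendants. Their main result \cite[Theorem~4.3]{NYZ} bounds the
probability of losing all guardians. At a stage with margin $\Delta$ and $m$
cycles per action, its leading term has order $w/(m\Delta^2)$, where $w$ bounds
the number of actions sampled. The theorem assumes a common geometric drift.
Its authors leave open both polynomial stability and the verification of their
lognormal staffing model.

Our approach separates two kinds of error. Sampling noise spoils scattered
batches of data, and a median removes it. A long congestion episode spoils a
whole interval of data, so protection has to come from the placement of
measurements in time. An episode can spoil a short early run only by starting
within a short window, and it can spoil a long late run only by lasting a long
time. Balancing these two protections produces the exponent
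$\alpha^2/(\alpha+1)$.

There are four contributions.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Under the drift, variance, and duration conditions of \cite{NYZ}, and
with the same sampling schedule, median ranking needs only order
$\Delta^{-2}\log(w/\delta)$ cycles per action. The retention theorem also holds
under polynomial drift and for innovations of infinite variance
(Theorem~\ref{thm:retention} and Corollary~\ref{cor:size}).

\item Under polynomial drift of order $\alpha$, a two-ended vote has error
$O(n^{-\alpha^2/(\alpha+1)})$ with $n$ cycles. A screening rule has error
$O(n^{-\alpha})$ when congestion is observed (Theorem~\ref{thm:vote}).

\item Both rates are minimax optimal. When congestion is hidden, no procedure
attains the optimal rate for two different values of $\alpha$, and we determine
the loss exactly (Theorem~\ref{thm:lower} and Remark~\ref{rem:adapt}).

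\item The hypotheses hold for $M/G/1$ and nonpreemptive $M/G/s$ queues under
arbitrary adaptive switching. It suffices that each action is stable with
finite cost and that service has a finite moment of order $\alpha$
(Proposition~\ref{prop:queues}).
\end{enumerate}

\subsection{Related literature and positioning}

The closest work is \cite{NYZ}. The cycle model, the search hierarchy, the
guardian margin, and the telescoping bias representation all come from that
paper. Hierarchical optimization with correlated feedback was studied in
\cite{ALB} under a mixing-time bound. Wang \cite{Wang} identifies near-optimal
average-reward policies from one trajectory of a finite, fully observed Markov
decision process. Here the state may be unbounded and hidden, and no uniform
mixing time is assumed.

Amplifying confidence by medians and votes is classical \cite{NY,JVV}. For
Markov chains, the median of independent runs gives exponential confidence
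\cite{NP}, even under polynomial drift \cite{LMN}. Those results restart the
chain. Theorem~\ref{thm:lower} shows that their conclusion fails under
polynomial drift when restarts are forbidden. Medians for mixing data appear in
\cite{LO}. Contribution (i) adapts this established idea to a nonstationary,
adaptively controlled trajectory.

For time averages of unbounded functions, geometric drift leads to
Weibull-type bounds \cite{AB,DMNS}. The slow decay of the upper tail of a mean
workload estimate is analyzed in \cite{DM1,DM2}. For bounded functions of
stationary, slowly mixing chains, sharp polynomial bounds are given in
\cite{DGM}. They correspond to the rate $n^{1-\alpha}$ in our notation. Since
\[
\frac{\alpha^2}{\alpha+1}=\alpha-1+\frac1{\alpha+1},
\]
the vote improves on that rate by a power of $n$. It does so by exploiting the
moment bound on the initial state, which does not help a time average
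(Remark~\ref{rem:onerun}).

Our return-time estimate is the standard one of \cite{JR,DFMS}, and one
truncation step follows Fuk and Nagaev \cite{FN}. To our knowledge, the
two-ended vote, the exponent $\alpha^2/(\alpha+1)$, and the matching lower
bound are new.

Section~\ref{sec:model} states the model and Section~\ref{sec:alg} the
procedures. Section~\ref{sec:theory} contains the results and proofs, and
Section~\ref{sec:disc} describes their limits.

\section{Persistent Queueing Control and Batch Estimates}
\label{sec:model}

Let $\mathcal A$ be a finite set of actions with finite steady-state cost rates
$f(a)$. Operation is divided into cycles, for example of $D$ arrivals each.
Cycle $t$ starts in state $X_{t-1}$, uses action $a_t$, lasts
$T_t\in(0,\infty)$, costs $G_t$, and ends in state $X_t$. The variables
$(X_t,T_t,G_t)$ are adapted to a filtration $(\cH_t)$, and $a_t$ is
$\cH_{t-1}$-measurable. Unless stated otherwise, the learner observes only the
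pairs $(G_t,T_t)$. After a procedure stops, we continue the trajectory under a
fixed action. All conditions below are assumed with the same constants for
every procedure and budget considered.

Call the cycles $t+1,\ldots,t+h$ \emph{$\varepsilon$-faulty} if they all use
one action $a$ and
\[
\left|\frac{G_{t+1}+\cdots+G_{t+h}}{T_{t+1}+\cdots+T_{t+h}}-f(a)\right|
\ge\varepsilon .
\]
Fix $\alpha\in(1,\infty]$, with $1/\infty=0$, and put $\alpha'=\min\{\alpha,2\}$.

\medskip\noindent\textnormal{(C1) Common drift.}
There are a function $\cV\ge1$ and constants $\gamma\in(0,1]$ and
$b,v_0<\infty$ such that $V_t:=\cV(X_t)$ satisfies
\begin{equation}
\E[V_t\mid\cH_{t-1}]\le V_{t-1}-\gamma V_{t-1}^{1-1/\alpha}+b,
\qquad \E V_0\le v_0 .
\label{eq:drift}
\end{equation}

\noindent\textnormal{(C2) Local accuracy.}
For all $\varepsilon,\pi>0$ and $y\ge1$ there is a finite
$h_0(\varepsilon,\pi,y)$ such that, for $h\ge h_0$ and $t\ge0$,
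\[
\PP(\text{cycles }t+1,\ldots,t+h\text{ are $\varepsilon$-faulty}\mid\cH_t)
\le\pi\quad\text{on }\{V_t\le y\}.
\]

Condition (C2) is a weak law of large numbers with no prescribed rate.
Proposition~\ref{prop:local} derives it, with a rate, from (C1) and the
following condition.

\medskip\noindent\textnormal{(P) Bias representation.}
There are functions $g_a$, bounded on each set $\{\cV\le y\}$, such that
\[
G_t-f(a_t)T_t=g_{a_t}(X_{t-1})-g_{a_t}(X_t)+U_t,
\qquad \E[U_t\mid\cH_{t-1}]=0 .
\]
Moreover, for some $p\in(1,2]$ and $\kappa,t_0,\pi_0>0$,
\[
\E[|U_t|^p\mid\cH_{t-1}]\le\kappa V_{t-1}^{1-1/\alpha},
\qquad \PP(T_t\ge t_0\mid\cH_{t-1})\ge\pi_0 .
\]

\begin{remark}[Comparison of hypotheses]
\label{rem:hyp}
The cycle representation and conditions (S3)--(S5) of \cite[Lemma~4.2]{NYZ}
give (C1) and all of (P) except its last inequality, with $\alpha=\infty$ and
$p=2$. That inequality is equivalent to the duration domination of
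\cite[Proposition~4.2]{NYZ}, which is used there to control an otherwise
unspecified term of the bound. In particular, (C1) and (P) hold for the $M/M/1$
model of \cite[Proposition~4.4]{NYZ}.
\end{remark}

\paragraph{Excursions.}
Fix a level $v\ge v_*:=\max\{1,(2b/\gamma)^{1/(1-1/\alpha)}\}$. A \emph{return}
is an index $t\ge1$ with $V_t\le v$. Put $\tau_0=0$ and let
$\tau_1<\tau_2<\cdots$ be the returns. \emph{Excursion} $u\ge0$ is the interval
$(\tau_u,\tau_{u+1}]$, of length $R_u=\tau_{u+1}-\tau_u$. Note that
$\tau_u\ge u$.

\section{Top-$K$ Coarse-to-Fine Learning with Medians and Votes}
\label{sec:alg}

\subsection{Finite-budget median procedure}

As in \cite{NYZ}, take nonempty grids $\cU_0,\ldots,\cU_L\subseteq\mathcal A$,
nonempty child sets $\operatorname{Ch}_\ell(a)\subseteq\cU_{\ell+1}$ for
$a\in\cU_\ell$, retention counts $K_\ell\ge1$, and cycle targets
$m_0\le\cdots\le m_L$. Choose also batch lengths $h_0',\ldots,h_L'$. The $i$th
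\emph{$h$-batch} consists of cycles $(i-1)h+1,\ldots,ih$, counted from the
start of the trajectory. One \emph{run} proceeds as follows.

\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=2.2cm]
\item Start with $A_0=\cU_0$ and no stored observations.

\item At stage $\ell$, give each $a\in A_\ell$ one contiguous block that brings
its cycle count in this run to $m_\ell$.

\item For every $h_\ell'$-batch made up of this run's cycles under $a$, compute
cost divided by duration. Let $\widehat f_\ell(a)$ be the lower median of these
ratios, or zero if there are none.

\item If $\ell<L$, keep the $\min\{K_\ell,|A_\ell|\}$ actions with the smallest
estimates, let $A_{\ell+1}$ be the union of their child sets, and return to
Step~2. If $\ell=L$, recommend a minimizer $\widehat a$ of $\widehat f_L$.
\end{enumerate}
Only Step~3 differs from \cite{NYZ}. Let $w$ be a deterministic integer bound
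on the number of distinct actions in a run, for example
\[
w=|\cU_0|+\sum_{\ell<L}K_\ell\max_a|\operatorname{Ch}_\ell(a)| .
\]
Stage $\ell$ ends within $wm_\ell$ cycles of the start of the run. Its error is
$e_\ell=\max_{a\in A_\ell}|\widehat f_\ell(a)-f(a)|$.

\paragraph{Guardians and margins.}
Let $f_L^*=\min_{\cU_L}f$, attained on $\cU_L^*$. The guardians at level $L$
are the elements of $\cU_L^*$. An action at an earlier level is a guardian if
one of its children is. For $\ell<L$, consider all active sets that can arise
when every earlier retained set contains a guardian. If such a set has at least
$K_\ell$ nonguardians, its \emph{margin} is the $K_\ell$th smallest nonguardian
cost, counted with multiplicity, minus the smallest guardian cost. Let
$\mathcal L$ be the set of stages at which some margin is defined, and let
$\Delta_\ell$ be the least margin at stage $\ell\in\mathcal L$. We keep the
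structural hypothesis of \cite{NYZ}.

\medskip\noindent\textnormal{(G)}
The grid $\cU_0$ contains a guardian, and $\Delta_\ell>0$ for all
$\ell\in\mathcal L$.

\subsection{Combining runs of different lengths}

\emph{Round} $j\ge1$ is a run with $m_\ell=2^j$ and
$h_\ell'=\lceil2^{j/2}\rceil$ at every stage. Rounds are executed in increasing
order on the same trajectory, so round $j$ ends by cycle $N_j:=2w2^j$. Given a
budget of $n\ge6w$ cycles, let $J$ be the largest integer with $3w2^J\le n$.

\paragraph{Two-ended vote.}
Choose an integer $0\le r<J/2$. Execute the \emph{early} rounds $1,\ldots,r$
and then the \emph{late} rounds $J-r,\ldots,J$. Return an action recommended by
the largest number of these $2r+1$ rounds.

\paragraph{Screening rule.}
For $\eta\in(0,1)$, say that excursion $u$ \emph{hits} round $j$ if
\[
\tau_u<N_j\quad\text{and}\quad R_u>\eta2^j .
\]
A learner who observes $\one\{V_t\le v\}$ knows by cycle $N_j+2^j\le n$ whether
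round $j$ is hit. The screening rule executes all rounds $1,\ldots,J$ and, at
cycle $n$, returns the recommendation of the last round that is not hit. If all
rounds are hit, it returns any action.

\section{Theoretical Guarantees}
\label{sec:theory}

We first bound excursions and single batches, then a stage and a run, and then
the combined rules. Lower bounds and the queueing verification follow. Unless
stated otherwise, $C$ and $c$ denote positive constants that depend only on
$L$, $v$, and the constants in (C1). They may change from line to line.

\subsection{Recovery and local accuracy on a persistent trajectory}

\begin{lemma}[Return times and tightness]
\label{lem:return}
Assume \textnormal{(C1)}, let $v\ge v_*$, and put
$\varrho_t=\inf\{i\ge1:V_{t+i}\le v\}$. Define $\zeta>0$ by
$e^{-2\zeta}=1-\gamma/2$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\alpha<\infty$, then
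$\E[\varrho_t^\alpha\mid\cH_t]\le(2\alpha/\gamma)^\alpha(V_t+b)$.
If $\alpha=\infty$, then $\E[e^{2\zeta\varrho_t}\mid\cH_t]\le2(V_t+b)$.
\item There is a deterministic function $\omega_v$, with $\omega_v(y)\to0$ as
$y\to\infty$, such that for all $s\le t$ and $y\ge v$,
\[
\PP\Big(V_t>y,\ \min_{s\le s'\le t}V_{s'}\le v\ \Big|\ \cH_s\Big)\le\omega_v(y).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On $\{V_s>v\}$, \eqref{eq:drift} gives
$\E[V_{s+1}\mid\cH_s]\le V_s-(\gamma/2)V_s^{1-1/\alpha}$.
For $\alpha<\infty$ put $d=\gamma/(2\alpha)$ and
\[
\Phi_i=\{V_{t+i}^{1/\alpha}+d(i-1)\}^\alpha,\qquad i\ge1 .
\]
For $z\ge0$, the map $x\mapsto(x^{1/\alpha}+z)^\alpha$ is increasing and
concave. Concavity of $x^{1/\alpha}$ also gives
$\{x-(\gamma/2)x^{1-1/\alpha}\}^{1/\alpha}\le x^{1/\alpha}-d$ for $x\ge1$.
By Jensen's inequality, $(\Phi_{i\wedge\varrho_t})_{i\ge1}$ is a
supermartingale. Now $\Phi_i\ge(di)^\alpha$ and
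$\E[\Phi_1\mid\cH_t]\le V_t+b$, so monotone convergence proves (a). For
$\alpha=\infty$, use instead
$\Phi_i=e^{2\zeta(i-1)}V_{t+i}\ge e^{2\zeta i}/2$.

On the event in (b), let $t-i$ be the last index in $[s,t]$ with
$V_{t-i}\le v$. Then $i\ge1$, $\varrho_{t-i}>i$, and $V_t>y$. Given
$\cH_{t-i}$, on $\{V_{t-i}\le v\}$, the last two events have probabilities at
most $Ci^{-\alpha'}$ and $(v+bi)/y$. Hence we may take
\[
\omega_v(y)=\sum_{i\ge1}\min\{Ci^{-\alpha'},(v+bi)/y\}.
\]
This tends to zero by dominated convergence, because $\alpha'>1$.
\end{proof}

Let $\cF_0$ be trivial and $\cF_u=\cH_{\tau_u}$ for $u\ge1$. Then $R_u$ is
$\cF_{u+1}$-measurable. Applying part (a) on each event $\{\tau_u=t\}$, and
using $\E V_0\le v_0$ for $u=0$, gives a constant $M$ such that
\begin{equation}
\E[R_u^\alpha\mid\cF_u]\le M\quad(\alpha<\infty),\qquad
\E[e^{2\zeta R_u}\mid\cF_u]\le M\quad(\alpha=\infty).
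\label{eq:exc}
\end{equation}

\begin{proposition}[Local accuracy from the bias representation]
\label{prop:local}
Conditions \textnormal{(C1)} and \textnormal{(P)} imply \textnormal{(C2)} with
$h_0(\varepsilon,\pi,y)=C'(1+\varepsilon^{-p/(p-1)})$. Here $C'$ depends only
on $\pi$, $y$, and the constants and bounds in these two conditions.
\end{proposition}

\begin{proof}
Condition on $\cH_t$ and suppose $V_t\le y$. All sums are over
$s=t+1,\ldots,t+h$. Lemma~\ref{lem:return}(b), at level $\max\{y,v_*\}$, gives
$y'\ge y$ such that $\PP(V_{t+h}>y')\le\pi/3$ for all $h$. Let $\Gamma$ bound
every $|g_a|$ on $\{\cV\le y'\}$, and put $c_0=t_0\pi_0/2$. Chebyshev's
inequality for the conditionally centered indicators $\one\{T_s\ge t_0\}$ gives
$\PP(\sum T_s<c_0h)\le1/(\pi_0^2h)$.

Summing \eqref{eq:drift} yields $\gamma\sum\E V_{s-1}^{1-1/\alpha}\le y+bh$.
Martingale differences satisfy $\E|\sum U_s|^p\le2\sum\E|U_s|^p$ for
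$1\le p\le2$ \cite{vBE}. Thus $\E|\sum U_s|^p\le2\kappa(y+b)h/\gamma$.

Suppose the action is constant, $V_{t+h}\le y'$, and $\sum T_s\ge c_0h$. The
bias terms telescope, so the error of the ratio is at most
$(2\Gamma+|\sum U_s|)/(c_0h)$. For $h\ge4\Gamma/(c_0\varepsilon)$, the cycles
are therefore faulty with probability at most
\[
\frac\pi3+\frac1{\pi_0^2h}
+\frac{2\kappa(y+b)h}{\gamma(c_0\varepsilon h/2)^p}.
\]
This is at most $\pi$ when $h\ge C'(1+\varepsilon^{-p/(p-1)})$.
\end{proof}

\subsection{Stagewise accuracy and guardian retention}

Put
\[
\theta=\frac1{8(L+1)},\qquad \phi(k)=(k+1)e^{-\theta k/2},\qquad
\eta_\alpha=\frac{\theta(\alpha'-1)}{4(\alpha+2)}\quad(\alpha<\infty).
\]
The next lemma controls all time windows at once. It therefore does not matter
which actions were selected or when their blocks began.

\begin{lemma}[Finite-sample stagewise median error]
\label{lem:stage}
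Assume \textnormal{(C1)--(C2)}. There are constants $y$ and $h_1$ with the
following property. Let
$h_*(\varepsilon)=\max\{h_0(\varepsilon,\theta/30,y),h_1\}$. Consider a stage
$\ell$ with target $m$ and batch length $h\ge h_*(\varepsilon)$ that ends by a
deterministic cycle $N$, and put $k=\lfloor m/h\rfloor$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\alpha=\infty$, then
$\PP(e_\ell\ge\varepsilon)\le(N/m)\{\phi(k)+Ce^{-cm}\}$.
\item If $\alpha<\infty$ and $0<\eta\le\eta_\alpha$, let $E$ be the event that
$R_u>\eta m$ for some $u$ with $\tau_u<N$. With $C$ depending also on $\eta$,
\[
\PP(\{e_\ell\ge\varepsilon\}\setminus E)
\le\frac Nm\{\phi(k)+Cm^{-\alpha-1}\},
\qquad \PP(E)\le CNm^{-\alpha}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $\PP(E)$ follows from \eqref{eq:exc} and a union bound over $u<N$.
For the other bounds we may assume $k\ge1/\theta$, since otherwise
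$\phi(k)\ge1$ and $N\ge m$.

\emph{Counting faulty batches.}
Choose $y\ge v$ with $\omega_v(y)\le\theta/30$. For the $i$th $h$-batch define
\begin{align*}
Y_i&=\one\{V_{(i-1)h}\le y,\ \text{batch $i$ is $\varepsilon$-faulty}\}
+\one\{\text{batch $i$ contains a return},\ V_{ih}>y\},\\
Y_i'&=\one\{\text{batch $i$ contains no return}\}.
\end{align*}
A faulty batch $i\ge2$ is counted by the first term of $Y_i$, by the second
term of $Y_{i-1}$, or by $Y'_{i-1}$. Hence an interval $I$ of batches contains
at most $1+\sum_I Y_i+\sum_I Y_i'$ faulty ones.

Call $\{i,\ldots,\min(i+k-1,\lfloor N/h\rfloor)\}$, for $1\le i\le N/h$, a
\emph{window}. By (C2) and Lemma~\ref{lem:return}(b),
\[
\E[e^{Y_i}\mid\cH_{(i-1)h}]\le1+2e^2\theta/30\le e^{\theta/2}.
\]
Thus $\PP(\sum_IY_i\ge\theta k)\le e^{-\theta k/2}$ for each window $I$. There
are at most $(N/m)(k+1)$ windows. Outside an event of probability
$(N/m)\phi(k)$, all of them satisfy $\sum_IY_i<\theta k$.

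A batch without a return lies inside an excursion longer than $h$. A window
covers at most $m$ cycles, so it meets at most $m$ consecutive excursions, each
with $u\le\tau_u<N$. Therefore
\[
h\sum_IY_i'\le\Sigma:=\max_{0\le s<N}\sum_{u=s}^{s+m-1}
R_u\one\{R_u>h,\ \tau_u<N\}.
\]

\emph{Accuracy of the median.}
Suppose $\Sigma<\theta m/2$ and $\sum_IY_i<\theta k$ for all windows. Since
$kh\ge m/2$, every window has fewer than $1+2\theta k\le3\theta k$ faulty
batches. The $m$ cycles of an active action form at most $L+1$ maximal
intervals. The batches inside any one interval lie in one window, so fewer than
$3\theta k(L+1)=3k/8$ of the action's batches are faulty. The action has at
least $m/h-2(L+1)\ge3k/4$ batches. Fewer than half are faulty, and hence
$e_\ell<\varepsilon$. It remains to bound the probability that
$\Sigma\ge\theta m/2$.

\emph{Geometric drift.}
Choose $h_1$ with $Me^{-\zeta h_1}\le\zeta\theta/4$. By \eqref{eq:exc},
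\[
\E[\exp(\zeta R_u\one\{R_u>h\})\mid\cF_u]\le1+Me^{-\zeta h}
\le e^{\zeta\theta/4}.
\]
Iterated conditioning and a union bound give
$\PP(\Sigma\ge\theta m/2)\le Ne^{-\zeta\theta m/4}$. This proves (a).

\emph{Polynomial drift.}
Choose $h_1$ with $Mh_1^{1-\alpha}\le\theta/4$. Outside $E$, the summands in
$\Sigma$ are at most $\widetilde R_u=R_u\one\{h<R_u\le\eta m\}$, and
$\E[\widetilde R_u\mid\cF_u]\le\theta/4$. Let
$\xi=(\alpha'-1)(\log m)/(\eta m)$. For $0\le x\le\eta m$, the exponential
series gives
\[
e^{\xi x}\le1+\xi x+\Big(\frac x{\eta m}\Big)^2e^{\xi\eta m}
\le1+\xi x+\frac{x^{\alpha'}}{\eta^{\alpha'}m}.
\]
So $\E[e^{\xi\widetilde R_u}\mid\cF_u]\le
\exp(\xi\theta/4+M\eta^{-\alpha'}/m)$. Consequently
\[
\PP(\{\Sigma\ge\theta m/2\}\setminus E)
\le Ne^{M\eta^{-\alpha'}}m^{-(\alpha'-1)\theta/(4\eta)}
\le CNm^{-\alpha-2},
\]
which proves (b).
\end{proof}

\begin{theorem}[Finite-sample guardian retention with medians]
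\label{thm:retention}
Assume \textnormal{(C1)}, \textnormal{(C2)}, and \textnormal{(G)}, and consider
one run started at cycle~$1$. Let $\psi(m)=e^{-cm}$ if $\alpha=\infty$ and
$\psi(m)=m^{1-\alpha}$ otherwise. Put
\[
B_\ell=w\{\phi(\lfloor m_\ell/h_\ell'\rfloor)+C\psi(m_\ell)\}.
\]
If $h_\ell'\ge h_*(\Delta_\ell/2)$ for all $\ell\in\mathcal L$, then
\[
\PP(A_L\cap\cU_L^*=\varnothing)\le\sum_{\ell\in\mathcal L}B_\ell .
\]
If also $h_L'\ge h_*(\varepsilon)$, then
\[
\PP(f(\widehat a)-f_L^*>2\varepsilon)\le\sum_{\ell\in\mathcal L}B_\ell+B_L .
\]
\end{theorem}

\begin{proof}
The deterministic step is that of \cite{NYZ}. Suppose all retained sets before
stage $\ell<L$ contained guardians, so that $A_\ell$ contains one. If $A_\ell$
has fewer than $K_\ell$ nonguardians, a guardian is retained. Otherwise
$\ell\in\mathcal L$. When $e_\ell<\Delta_\ell/2$, a nonguardian can rank ahead
of the best guardian only if its true cost is less than that guardian's cost
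plus $\Delta_\ell$. At most $K_\ell-1$ nonguardians have this property, so a
guardian is again retained. By induction,
\begin{equation}
e_\ell<\Delta_\ell/2\ \text{ for all }\ell\in\mathcal L
\quad\Longrightarrow\quad
A_L\cap\cU_L^*\ne\varnothing\ \text{ and }\ f(\widehat a)-f_L^*\le2e_L .
\label{eq:det}
\end{equation}
Now apply Lemma~\ref{lem:stage} with $N=wm_\ell$, and with $\eta=\eta_\alpha$
if $\alpha<\infty$, and sum over the stages.
\end{proof}

\begin{corollary}[Sufficient per-action sample sizes]
\label{cor:size}
Assume \textnormal{(C1)} with $\alpha=\infty$, \textnormal{(P)}, and
\textnormal{(G)}. For $0<\delta<1$, take $m_\ell=kh_\ell'$ with
$k=\lceil(4/\theta)\log\{8w/(\theta\delta)\}\rceil$. Then
$h_\ell'\ge h_*(\Delta_\ell/2)$ and $B_\ell\le\delta$ whenever
\[
m_\ell\ge C\,(1+\Delta_\ell^{-p/(p-1)})\log(2w/\delta),
\]
where $C$ depends also on the constants and bounds in \textnormal{(P)}. The
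same holds at stage $L$ with $2\varepsilon$ in place of $\Delta_\ell$.
\end{corollary}

\begin{proof}
Since $k+1\le(4/\theta)e^{\theta k/4}$, we have $w\phi(k)\le\delta/2$. For
large $C$, the lower bound on $m_\ell$ makes the other term of $B_\ell$ at most
$\delta/2$. By Proposition~\ref{prop:local} it also gives the required batch
length.
\end{proof}

The number of batches $k$ uses no margin or model constant. For $p=2$, the
corollary replaces the factor $w/\delta$ of \cite{NYZ} by $\log(2w/\delta)$.

\begin{remark}[Sharpness under geometric drift]
Two classical examples apply, both with $L=0$, $T_t\equiv1$, and $\cV\equiv1$.
First let the costs be independent unit-variance Gaussians with means
$(0,\Delta)$ or $(\Delta,0)$. After $n$ cycles of any procedure, the two laws
have relative entropy $n\Delta^2/2$. The two error probabilities therefore sum
to at least $\frac12e^{-n\Delta^2/2}$ \cite{BH}. So the order
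$\Delta^{-2}\log(1/\delta)$ is necessary.

Second, the ranking statistic has to change (compare \cite{Catoni}). Let
$m\ge\Delta^{-2}$ and let action 2 always cost $\Delta$. Let action 1 have
independent costs equal to $\pm2m\Delta$ with probability $1/(8m^2\Delta^2)$
each, and zero otherwise. These have mean zero and variance one. With
probability at least $3/(32m\Delta^2)$, exactly one of $m$ such costs is
nonzero and it is positive. The ratio of totals then selects action 2.
\end{remark}

\subsection{Optimal identification under polynomial drift}

For $\alpha<\infty$, the term $m^{1-\alpha}$ in Theorem~\ref{thm:retention}
comes from one long excursion, which may start at any of about $m$ cycles. The
combined rules reduce this term. Fix $\varepsilon_0>0$ such that
$2\varepsilon_0$ is at most every $\Delta_\ell$, $\ell\in\mathcal L$, and every
positive gap $f(a)-f_L^*$ on $\cU_L$. The rules do not use $\varepsilon_0$.

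\begin{theorem}[Error of the combined rules]
\label{thm:vote}
Assume \textnormal{(C1)} with $1<\alpha<\infty$, \textnormal{(C2)}, and
\textnormal{(G)}. Let $n\ge6w$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Suppose $|\cU_L^*|=1$, and put $q=2^{J-r}$. The two-ended vote satisfies
\[
\PP(\widehat a\notin\cU_L^*)\le C\,(q^{-\alpha}+qn^{-\alpha}).
\]
In particular, the choice $r=\lfloor J/(\alpha+1)\rfloor$ gives
\[
\PP(\widehat a\notin\cU_L^*)\le C\,n^{-\alpha^2/(\alpha+1)} .
\]
\item The screening rule with $0<\eta\le\eta_\alpha$ satisfies
$\PP(\widehat a\notin\cU_L^*)\le Cn^{-\alpha}$.
\end{enumerate}
Here $C$ depends also on $w$, $\eta$, and $h_*(\varepsilon_0)$, but not on $n$
or $r$.
\end{theorem}

\begin{proof}
In (a), hits are used only for the analysis, with $\eta=\eta_\alpha$. Call a
round \emph{accurate} if $e_\ell<\varepsilon_0$ at all its stages. By
\eqref{eq:det}, an accurate round recommends an element of $\cU_L^*$.

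\emph{Failures without a hit.}
For an executed round $j$, let $O_j$ be the event that it is neither accurate
nor hit. Let $O_0$ be the sure event. For large $j$ we have
$\lceil2^{j/2}\rceil\ge h_*(\varepsilon_0)$, and Lemma~\ref{lem:stage}(b)
applies with $m=2^j$, $N=N_j$, and $k\ge2^{j/2-1}-1$. Enlarging $C$ to cover
the remaining $j$ gives
\begin{equation}
\PP(O_j)\le C\,2^{-(\alpha+1)j}.
\label{eq:light}
\end{equation}

\emph{An exponential moment for the number of hits.}
Let $d_u$ be the number of executed rounds hit by excursion $u$. It is
$\cF_{u+1}$-measurable and vanishes for $u\ge N_J$. If $d_u\ge1$, let $j_-$ and
$j_+$ be the first and last rounds hit. Since $u\le\tau_u<N_{j_-}$,
\begin{equation}
2^{j_-}\ge\frac{u+1}{2w},\qquad 2^{j_+}\le\frac{R_u}\eta .
\label{eq:range}
\end{equation}
Also $d_u\le j_+-j_-+1$, so $2^{d_u}\le CR_u/(u+1)$ on $\{d_u\ge1\}$. By
\eqref{eq:exc},
\begin{equation}
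\E[2^{\alpha d_u}\mid\cF_u]\le1+C(u+1)^{-\alpha}.
\label{eq:factor}
\end{equation}
The product of these bounds over all $u$ is finite because $\alpha>1$.

Let $i$ be zero or an executed round. Put $\nu_0=0$, and
$\nu_i=\min\{u:\tau_u\ge N_i\}$ for $i\ge1$. Let $\Xi_i=\sum_{u\ge\nu_i}d_u$.
On $O_i$, every excursion $u<\nu_i$ has $R_u\le\eta2^i$ and so hits no later
round. Thus, on $O_i$, rounds after $i$ can be hit only by excursions
$u\ge\nu_i$, and at most $\Xi_i$ of them are hit.

The event $O_i\cap\{\nu_i=s\}$ belongs to $\cF_s$. This is trivial for $i=0$.
For $i\ge1$, on $\{\nu_i=s\}$, round $i$ ends by cycle $N_i\le\tau_s$, and
$R_0,\ldots,R_{s-1}$ determine whether it is hit. Apply \eqref{eq:factor}
successively for $u=N_J-1,\ldots,s$ and sum over $s$. The result is
\begin{equation}
\E[\one_{O_i}2^{\alpha\Xi_i}]\le C\,\PP(O_i).
\label{eq:mgf}
\end{equation}

\emph{Proof of (b).}
Let $i$ be the last round not hit, with $i=0$ if there is none. If the output
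is wrong, then $O_i$ occurs and $\Xi_i\ge J-i$. By Markov's inequality,
\eqref{eq:light}, and \eqref{eq:mgf}, the error probability is at most
\[
C\sum_{i=0}^J2^{-(\alpha+1)i}\,2^{-\alpha(J-i)}\le C2^{-\alpha J}.
\]
Since $2^J>n/(6w)$, this proves (b).

\emph{Proof of (a).}
Let $\chi_u$ indicate that excursion $u$ hits a late round, and suppose
$\chi_u=1$. If $j_-$ is late, then $2^{j_-}\ge q$, and \eqref{eq:range} gives
$2^{d_u}\le CR_u/\max\{q,u+1\}$. If $j_-$ is early, then
\[
d_u\le(r-j_-+1)+(j_+-(J-r)+1),
\qquad\text{so}\qquad 2^{d_u}\le\frac{C\,2^rR_u}{q(u+1)} .
\]
Therefore
\begin{equation}
\E[\chi_u2^{\alpha d_u}\mid\cF_u]\le
c_u:=\frac C{\max\{q,u+1\}^{\alpha}}+\frac{C\,2^{\alpha r}}{q^\alpha(u+1)^\alpha},
\label{eq:late}
\end{equation}
and $\sum_uc_u\le C(q^{1-\alpha}+2^{\alpha r}q^{-\alpha})$. Repeat the proof of
\eqref{eq:mgf}, using \eqref{eq:late} for the $u$th factor and
\eqref{eq:factor} for all others. Summing over $u$ gives
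\begin{equation}
\E\Big[\one_{O_i}2^{\alpha\Xi_i}\sum_{u\ge\nu_i}\chi_u\Big]
\le C\,\PP(O_i)\,(q^{1-\alpha}+2^{\alpha r}q^{-\alpha}).
\label{eq:marked}
\end{equation}

The optimizer is unique, so the vote can be wrong only if at least $r+1$ rounds
are inaccurate. On that event, let $i$ be the largest index for which $O_i$
occurs. By \eqref{eq:light}, $i$ is late with probability at most
$Cq^{-\alpha}$. Suppose instead that $i\le r$. Every inaccurate round after $i$
is hit, so $\Xi_i\ge r+1-i$. There are only $r$ early rounds, so some late
round is inaccurate and hence hit. Thus $\sum_{u\ge\nu_i}\chi_u\ge1$. By
\eqref{eq:light} and \eqref{eq:marked}, at least $r+1$ rounds are inaccurate
with probability at most
\[
Cq^{-\alpha}+C\sum_{i=0}^r2^{-(\alpha+1)i}\,2^{-\alpha(r+1-i)}
(q^{1-\alpha}+2^{\alpha r}q^{-\alpha})
\le C\{q^{-\alpha}+q\,(q2^r)^{-\alpha}\}.
\]
Since $q2^r=2^J>n/(6w)$, the first bound follows. For
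$r=\lfloor J/(\alpha+1)\rfloor$, $q$ is within constant factors of
$n^{\alpha/(\alpha+1)}$, which gives the second.
\end{proof}

\begin{remark}[Ties and margins]
\label{rem:ties}
The bound in (a) can be attained without uniqueness or (G), at the cost of a
larger $w$. Let each round sample the whole finest grid in a single stage, and
minimize the per-action median of the $2r+1$ estimates. When most rounds are
accurate, every median has error below $\varepsilon_0$, so the output is
optimal. The proof above bounds the probability that this majority fails.
\end{remark}

\subsection{Matching lower bounds}

For $1<\alpha<\infty$, let $\mathfrak M_\alpha$ be the class of models with two
actions, $L=0$, $T_t\equiv1$, costs in $[0,1]$, and $|f(1)-f(2)|\ge1/2$ that
satisfy (C1) and (P) with
\[
\gamma=1,\qquad b=v_0=1+2^\alpha,\qquad |g_a|\le\cV,\qquad
p=\min\{\alpha,2\},\qquad\kappa=2 .
\]
By Proposition~\ref{prop:local}, Theorem~\ref{thm:vote} holds uniformly over
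this class. For a possibly randomized procedure using at most $n$ cycles, write
$\operatorname{err}_\alpha$ for the supremum of its error probability over
$\mathfrak M_\alpha$.

\begin{theorem}[Minimax lower bounds]
\label{thm:lower}
Let $n\ge2$ and $1<\alpha,\beta<\infty$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For every procedure that observes only costs and durations, and every
integer $1\le q<n$,
\[
\operatorname{err}_\alpha\ge\tfrac3{32}\,qn^{-\alpha}
\qquad\text{or}\qquad
\operatorname{err}_\beta\ge\tfrac12\,q^{-\beta}.
\]
In particular,
$\operatorname{err}_\alpha\ge\frac3{64}n^{-\alpha^2/(\alpha+1)}$.
\item Every procedure, even one that observes the state, has
$\operatorname{err}_\alpha\ge\frac12n^{-\alpha}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{A countdown model.}
The state lies in $\{0,1,2,\ldots\}$ and does not depend on the actions. From
$x>0$ it moves to $x-1$. From $0$ it jumps to $n$ with probability
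$\pi\in[0,n^{-\alpha}/4]$ and otherwise stays at $0$. Fix $\iota\in\{1,2\}$. A
cycle under action $a$ costs $\one\{a\ne\iota\}$ if it starts at $0$, and
$\one\{a=\iota\}$ otherwise. Congestion thus reverses the two costs.

The long-run fraction of congested cycles is $\varphi=n\pi/(1+n\pi)\le1/5$.
Hence $f(\iota)=\varphi$, and the other action has cost rate $1-\varphi$. Take
$\cV(x)=(1+x)^\alpha$. For $x>0$,
\[
\cV(x-1)\le x(1+x)^{\alpha-1}=\cV(x)-\cV(x)^{1-1/\alpha}.
\]
From $0$, the next value of $\cV$ has mean at most $1+\pi(1+n)^\alpha\le b$.
This verifies the drift inequality.

Take $g_\iota(x)=(1-\varphi)x$, and its negative for the other action. Then
$U_t=0$ when $X_{t-1}>0$. When $X_{t-1}=0$ we have
$U_t=\pm\{(1-\varphi)X_t-\varphi\}$. This has mean zero because
$(1-\varphi)n\pi=\varphi$, and its $p$th absolute moment is at most
$1+\pi n^p\le2$. The model therefore belongs to $\mathfrak M_\alpha$ whenever
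$\E V_0\le1+2^\alpha$.

\emph{Proof of (a).}
Model 1 has $\iota=1$, $\pi=n^{-\alpha}/4$, and $X_0=0$. It lies in
$\mathfrak M_\alpha$. Model 2 has $\iota=2$, $\pi=0$, and
$\PP(X_0=t)=q^{-\beta-1}$ for $t=1,\ldots,q$, with the remaining mass at $0$.
Since $\E(1+X_0)^\beta\le1+q^{-\beta}(1+q)^\beta\le1+2^\beta$, it lies in
$\mathfrak M_\beta$.

For $1\le t\le q$, let \emph{pattern} $t$ be the following table of costs. In
cycles $1,\ldots,t$, actions 1 and 2 cost $0$ and $1$. In cycles
$t+1,\ldots,n$, they cost $1$ and $0$. Model 1 produces this pattern when its
first jump occurs in cycle $t$, which has probability
$\pi(1-\pi)^{t-1}\ge\frac3{16}n^{-\alpha}$. Model 2 produces it when $X_0=t$.

Given the pattern, the output has the same law in both models. Let $\bar z$ be
the probability of output 2 given pattern $t$, averaged over $t=1,\ldots,q$.
Then
\[
\operatorname{err}_\alpha\ge\tfrac3{16}\,qn^{-\alpha}\bar z,
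\qquad
\operatorname{err}_\beta\ge q^{-\beta}(1-\bar z).
\]
One of $\bar z$ and $1-\bar z$ is at least $1/2$, which proves the alternative.
The last claim follows with $\beta=\alpha$ and
$q=\lfloor n^{\alpha/(\alpha+1)}\rfloor$.

\emph{Proof of (b).}
Take $\pi=0$. Let $X_0=n$ with probability $n^{-\alpha}$ and $X_0=0$ otherwise,
and change both costs to zero in congested cycles. With $g_a(x)=-f(a)x$ and
$U_t=0$, the model lies in $\mathfrak M_\alpha$ for both values of $\iota$. On
$\{X_0=n\}$, the states and costs of the first $n$ cycles do not depend on
$\iota$. For one value of $\iota$, the conditional error probability is
therefore at least $1/2$.
\end{proof}

\begin{remark}[The cost of not knowing $\alpha$]
\label{rem:adapt}
Suppose a procedure with hidden state has
$\operatorname{err}_\alpha\le C_1n^{-\alpha^2/(\alpha+1)}$. Apply
Theorem~\ref{thm:lower}(a) with $q=\lceil11C_1n^{\alpha/(\alpha+1)}\rceil$. For
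large $n$, $\operatorname{err}_\beta$ is then at least a constant times
$n^{-\alpha\beta/(\alpha+1)}$. For $\beta>\alpha$ this is slower than the
minimax rate on $\mathfrak M_\beta$. By Theorem~\ref{thm:vote}(a), applied with
exponent $\beta$, the vote tuned to $\alpha$ attains exactly this order.
\end{remark}

\begin{remark}[One run is insufficient]
\label{rem:onerun}
In Model 1 with $n=2m$, a jump occurs within the first $m/4$ cycles with
probability of order $m^{1-\alpha}$. It reverses the ranking in a single run
with target $m$, both for the ratio of totals and for medians with batch length
at most $m/8$. The term $m^{1-\alpha}$ in Theorem~\ref{thm:retention} is thus
sharp.
\end{remark}

\subsection{A complete verification for $M/G/1$ and $M/G/s$ models}

We use the workload and staffing models of \cite{NYZ} with a general service
law. Under action $a$, arrivals are Poisson with rate $\lambda_a>0$ and each
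pays a price $P_a$. Service requirements are independent copies of a variable
$S>0$, independent of the past and of the arrival times. A cycle ends just
after its $D$th arrival. The system starts empty, and its state records all
remaining requirements.

In the \emph{workload model}, unfinished work $W$ drains at speed $\mu_a$, and
the running cost is $W+\mu_a$. In the \emph{staffing model}, $\mu_a$ is an
integer number of unit-speed servers. Waiting jobs enter service in order of
arrival whenever fewer than $\mu_a$ servers are busy, and service is never
interrupted. The running cost is $Q+\max\{\mu_a,B\}$, where $Q$ counts jobs
present and $B$ counts busy servers. Revenue is subtracted in both models.

Assume $\lambda_a\E S<\mu_a$ for each $a$. Assume also that, under each fixed
action from an empty start, cost per unit time converges almost surely to the
finite value $f(a)$. For these stable queues, the second assumption is a
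classical consequence of $\E S^2<\infty$ \cite{KW,Asmussen}.

\begin{proposition}[Model-level verification]
\label{prop:queues}
In both models, if $\E S^\alpha<\infty$ for some $1<\alpha<\infty$, then
\textnormal{(C1)--(C2)} hold with that $\alpha$, uniformly over all adaptive
policies. If $S$ has a finite exponential moment, they hold with
$\alpha=\infty$.
\end{proposition}

\begin{proof}
\emph{A common measure of congestion.}
In the workload model put $Z=W$, $\widetilde S=S$, and $z_0=0$. In the staffing
model let $\bar\mu=\max_a\mu_a$, and let $S_{\max}$ be the largest remaining
requirement, or zero if the system is empty. Put
\[
Z=W+\bar\mu(S_{\max}-x)^++\frac Qx,\qquad
\widetilde S=S+\bar\mu(S-x)^++\frac1x,\qquad
z_0=\bar\mu\Big(x+\frac1x\Big),
\]
where $x$ is so large that $\lambda_a\E\widetilde S<\mu_a$ for every $a$.

In both models, a change of action leaves $Z$ unchanged, and an arrival raises
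it by at most $\widetilde S$. Between arrivals $Z$ is nonincreasing, and it
falls at rate at least $\mu_a$ while $Z>z_0$. For the staffing model this is
checked in three cases. If $Q\ge\mu_a$, at least $\mu_a$ servers are busy. If
$Q<\mu_a$ and $S_{\max}>x$, every job is in service, so the second term of $Z$
falls at rate $\bar\mu$. In the remaining case $Z\le z_0$.

\emph{Common drift.}
By induction over its arrivals, a cycle of duration $T$ that starts with $Z=z$
ends with
\[
Z'\le\max\{z-\mu_aT,z_0\}+\sum_{i=1}^D\widetilde S_i .
\]
Since $\E T=D/\lambda_a$, there is a finite $t_1$ such that
$\xi_a=\sum_{i\le D}\widetilde S_i-\mu_a\min\{T,t_1\}$ has negative mean for
every $a$. For $z\ge z_0+t_1\max_a\mu_a$ we have $Z'\le z+\xi_a$. Take
$\cV=(1+Z)^\alpha$. As $z\to\infty$,
\[
\frac{\E(1+z+\xi_a)^\alpha-(1+z)^\alpha}{(1+z)^{\alpha-1}}
\longrightarrow\alpha\,\E\xi_a<0,
\]
by dominated convergence with bound $\alpha|\xi_a|(1+|\xi_a|)^{\alpha-1}$. For
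bounded $z$, $\E(1+Z')^\alpha$ is bounded. There are finitely many actions, so
\eqref{eq:drift} follows. If $S$ has an exponential moment, take instead
$\cV=e^{\vartheta Z}$, with $\vartheta>0$ so small that
$\E e^{\vartheta\xi_a}<1$ for all $a$.

\emph{Local accuracy.}
Faulty cycles use a single action, which is known when they begin. It is
therefore enough to freeze an action $a$ and start from a state with
$\cV\le y$. Let $\sigma$ be the first clock time at which the system is empty.
At each return the work is bounded, and it drains at rate at least
$\min\{1,\mu_a\}$. The system then empties before the next arrival with
probability bounded away from zero. By Lemma~\ref{lem:return}(a), the number of
cycles begun before $\sigma$ is tight, uniformly over these initial states.

During the first $i$ cycles, $Z$ exceeds its initial value by at most
$\sum_{j\le iD}\widetilde S_j$, and the running cost is at most a constant
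times $1+Z$. These cycles contain $iD$ arrivals, and their total duration is
Gamma$(iD,\lambda_a)$. Hence $\sigma$ and the net cost accumulated by time
$\sigma$ are uniformly tight.

After $\sigma$ the process is a copy of the process started empty. Its
cumulative cost $\mathcal C(s)$ satisfies
$\sup_{s\ge s_0}|\mathcal C(s)/s-f(a)|\to0$ in probability as $s_0\to\infty$,
and its law does not depend on the initial state. The duration of $h$ cycles
also has a law free of the initial state, and it tends to infinity in
probability. The cost rate over $h$ cycles therefore tends to $f(a)$ in
probability, uniformly on $\{\cV\le y\}$. This is (C2).
\end{proof}

Lognormal service has moments of all orders. Under (G), a single run with
$m_\ell=m$ and $h_\ell'=\lceil\sqrt m\rceil$ therefore has error smaller than
every power of $1/m$ in the lognormal staffing model of \cite{NYZ}.

\begin{remark}[The ratio of totals in the workload model]
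The gain is also strict in a fixed queue. Take $L=0$ and $f(1)<f(2)$. Operate
action 2 and then action 1 for $m$ cycles each, and rank them by the ratio of
totals. With probability tending to one, the estimate for action 2 is below
$f(2)+1$, the second block lasts between $mD/(2\lambda_1)$ and $2mD/\lambda_1$,
and the first arrival of that block occurs in its first half. These events are
independent of that arrival's work. If the work exceeds $C_1\sqrt m$, then for
large $m$ the workload integral over the block is at least $C_1^2m/(2\mu_1)$.
The estimate for action 1 is then at least
\[
\frac{C_1^2\lambda_1}{4\mu_1D}-2\lambda_1|P_1|,
\]
which exceeds $f(2)+1$ for large $C_1$. The error probability is thus
eventually at least $\frac12\PP(S>C_1\sqrt m)$, an instance of the effect
studied in \cite{DM1,DM2}.

For $M/M/1$ with mean-one work this is $\frac12e^{-C_1\sqrt m}$, whereas
medians with a sufficiently large fixed batch length give $e^{-\Omega(m)}$. For
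Pareto service of index $\beta>2$ it has order $m^{-\beta/2}$, whereas the vote
attains every exponent below $\beta^2/(\beta+1)$.
\end{remark}

\section{Discussion}
\label{sec:disc}

\paragraph{Where the exponent comes from.}
Suppose the apparently best action changes at cycle $t$. Either the system
began congested and has just recovered, or it has just entered congestion that
will outlast the budget. For changes at times of order $q$, the drift condition
allows these explanations probabilities of order $q^{-\alpha}$ and
$qn^{-\alpha}$. They balance at $q=n^{\alpha/(\alpha+1)}$. Observing congestion
removes the ambiguity and raises the exponent to $\alpha$.

\paragraph{Scope of the optimality claims.}
The lower bounds are minimax over models satisfying the drift and bias
conditions, and the hard models depend on $n$. They do not determine the best
rate for a particular queue, where high costs may themselves reveal congestion.
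Theorem~\ref{thm:vote} is sharp in $n$. We do not claim that its dependence on
$w$ or on the margins is optimal.

\paragraph{Limitations.}
Pruning still requires (G), and the hierarchical vote requires a unique
optimizer. Remark~\ref{rem:ties} removes both requirements only by sampling the
whole grid. We have not certified (G) for the lognormal hierarchy of
\cite{NYZ}. Budgets are measured in cycles rather than clock time. The
constants are conservative, and we report no numerical experiments.

\section{Conclusion}

Under the conditions that give the ratio of totals an $O(1/m)$ guardian-loss
bound, median ranking gives an exponential bound with the same sampling
schedule. Under polynomial drift of order $\alpha$, the minimax identification
error with $n$ cycles has order $n^{-\alpha^2/(\alpha+1)}$ when congestion is
hidden and $n^{-\alpha}$ when it is observed. The upper bounds apply to
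heavy-tailed single-server and multiserver queues under adaptive switching.

\end{document}
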